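# When and Where to Wait in Open Online Dial-a-Ride

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open, non-preemptive online Dial-a-Ride, a server with unit speed must complete transportation requests that are released over time, and it should finish as early as possible. The algorithm Smartstart repeatedly waits, computes a shortest schedule for all pending requests, and executes it while ignoring new ones. We keep these schedules and ask how much can be gained by changing only what happens between them.

If the server is deterministic and stands still while waiting, the best competitive ratio over all waiting rules is exactly $1+\varphi\approx 2.618$, where $\varphi$ is the golden ratio. This holds on the line and for general metric spaces, and closes the gaps $[2.5,\,2.67]$ and $[2.5,\,2.70]$ for schedule-based algorithms. If the idle server may walk towards the origin and randomize its departures, we obtain an expected ratio below $2.306$ on the line and on trees, and below $2.37$ in general metric spaces, against an oblivious adversary. The best published bound for any algorithm is $2.457$, even on the line. All results hold for every capacity and place no restriction on running time.

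## 1 Introduction

An elevator that receives calls over time has to decide in which order to serve them and when to set off. A classical approach separates the two decisions. The server always executes a shortest schedule for all pending requests and pays no attention to new requests until it is done. Between schedules it stands still, and a *waiting rule* tells it when to start again. Deterministic algorithms of this form are called *schedule-based* [5].

For the *open* problem, in which the server may finish anywhere, waiting rules have been studied one at a time. Birx and Disser [6] showed that the rule of Smartstart [1] has competitive ratio $2.94$ on the line for its best parameter, while never waiting has ratio $4$. The rule of Smarterstart gives $2.67$ on the line [7] and $2.70$ in general metric spaces [5], and no rule can beat $2.5$ [5]. Baligács et al. [2, 3] then reached $2.457$ with the algorithm Lazy, which may abort a schedule and return to the origin. They concluded that an optimal algorithm cannot commit to its schedules.

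However, a schedule-based algorithm does more than commit. It also waits wherever its last schedule happened to end, and it departs at predictable times. The lower bounds of Birx and Disser for the open problem all begin by luring the server to a bad place to wait. This suggests the following question: *how good can a server be that commits to shortest schedules exactly as Smartstart does, but makes better use of its idle time?*

**Results and techniques.** The table summarizes our bounds. We write $\varphi=(1+\sqrt5)/2$.

| idle server | space | previous bounds | this paper |
|---|---|---|---|
| stands still, deterministic | line | $[2.5,\ 2.67]$ | exactly $1+\varphi$ (Theorem 4.3) |
| stands still, deterministic | general | $[2.5,\ 2.70]$ | exactly $1+\varphi$ (Theorem 4.3) |
| may walk, randomized | line, trees | $2.457$ (any algorithm) | $<2.306$ (Theorem 5.4) |
| may walk, randomized | general | $2.457$ (any algorithm) | $<2.37$ (Theorem 6.2) |

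The optimal waiting rule prescribes when a schedule *ends*. The server departs so that it finishes at exactly $1+\varphi$ times the current offline optimum (Section 3). A badly placed server thus leaves earlier, and we show that it still cannot be lured. A matching lower bound for all waiting rules needs at most seven requests on the line (Section 4).

On trees, we let the idle server walk towards the origin and depart at $\theta$ times the current optimum. The factor $\theta\in[1,5/3)$ is random. It is driven by a clock that runs only while the optimum for the requests seen so far has already finished. These pauses give the server enough time to recover from its previous schedule, and they leave the distribution of $\theta$ unchanged (Section 5). In general metric spaces, walking towards the origin can take the server too far from the next request. There we use a fixed random timetable and bound by how much the server can fall behind it (Section 6).

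**Significance.** Theorem 4.3 completes the analysis of schedule-based algorithms for the open problem, on the line and in general. To our knowledge, Theorems 5.4 and 6.2 improve on every published upper bound in their settings, for deterministic and randomized algorithms alike. Theorem 6.2 is also below the best published bound $1+\sqrt2$ for the special case of open online TSP in general metric spaces ([9], see [4]). None of our algorithms ever interrupts a schedule. On trees, a deterministic version already matches Lazy (Corollary 5.5), so the gap between Lazy and schedule-based algorithms can be closed there by idle moves alone.

We do not claim that the randomized bounds are optimal, and we do not improve the deterministic bound of $2.457$ for unrestricted algorithms.

**Further related work.** The best published lower bound for unrestricted deterministic algorithms is $2.0585$, for finite capacity [7]. The value $1+\varphi$ appeared as the first upper bound for Lazy [2]. It had been claimed earlier for Lipmann's Wait-or-Ignore [11], with a proof that [2] describes as inconclusive. Neither algorithm is schedule-based.

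We use several earlier ideas. Basing the waiting time on all requests seen so far is the idea of Smarterstart and Lazy. Waiting as long as a target ratio permits is familiar from online TSP on the line [8, 11]. Lemma 2.1 is a standard estimate, used for example in [2, 6]. Our lower bound builds on the nearly tied schedules of [6, Section 4] and [2, Proposition 3], which were aimed at specific algorithms. The constant $2/3$ in Sections 5 and 6 originates in the tight analysis of Lazy [3]. Randomly shifted geometric starting times are a standard device, and randomized algorithms for online Dial-a-Ride go back to Krumke [10].

## 2 Preliminaries

Let $(M,d)$ be a metric space with origin $o$, and write $|p|=d(o,p)$. As usual, any two points are joined by a shortest path along which the server can move and stop. We call $M$ a *tree* if any two points are joined by a unique simple path. The real line is a tree.

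An instance $\sigma$ is a finite set of requests $(a,b;r)$. Such a request is revealed at time $r>0$, must be collected at $a$ no earlier than that, and must be carried to $b$ without being unloaded on the way. Its pickup and its delivery are its two *stops*. The server starts at $o$, has speed at most $1$, and carries at most $c\in\mathbb N\cup\{\infty\}$ requests at once. The cost is the time of the last delivery. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{Opt}(\sigma)$ for every fixed instance $\sigma$.

Let $\mathrm{Opt}[t]$ be an optimal offline solution for the requests released up to and including time $t$, and let $\mathrm{Opt}(t)$ be its cost. This value is known at time $t$ and is nondecreasing in $t$. Every release time $r$ satisfies $\mathrm{Opt}(r)\ge r$. By $R_t$ we denote the set of requests that are released but unserved at time $t$. For a set $R$ of released requests, $L(p,R)$ is the length of a shortest schedule that serves $R$ starting from $p$.

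All algorithms in this paper alternate between being *idle* and executing schedules $S_1,\dots,S_N$. An idle server does not collect anything. Schedule $S_j$ starts at time $t_j$ in position $p_j$ and is a shortest schedule for $\sigma_j:=R_{t_j}\neq\emptyset$, with ties broken arbitrarily. It has length $L_j:=L(p_j,\sigma_j)$ and ends at time $f_j:=t_j+L_j$ with a delivery in position $z_j$. We set $t_0=f_0=0$ and $z_0=o$. Such an algorithm is *schedule-based* if it is deterministic and does not move while idle, so that $p_j=z_{j-1}$.

We abbreviate $X_j:=\mathrm{Opt}(t_j)$. Then $|z_j|\le X_j$ and $X_N=\mathrm{Opt}(\sigma)$, and all requests of $\sigma_j$ are released after $t_{j-1}$.

Consider the first request of $\sigma_j$ that $\mathrm{Opt}[t_j]$ collects. Let $a_j$ be its starting point, $r_j$ its release time, and $s_j$ the time at which it is collected. Then
$$t_{j-1}<r_j\le s_j\le X_j\qquad\text{and}\qquad |a_j|\le s_j. \tag{1}$$
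For $j\ge2$, let $w_j$ be the time at which $\mathrm{Opt}[t_j]$ makes the delivery that ends $S_{j-1}$. Then
$$\max\{|z_{j-1}|,\,t_{j-2}\}\le w_j\le X_j\qquad\text{and}\qquad d(z_{j-1},a_j)\le|s_j-w_j|. \tag{2}$$

**Lemma 2.1.**

(a) We have $L_j\le d(p_j,a_j)+X_j-s_j\le X_j+|p_j|$.

(b) Let $j\ge2$ and $p_j=z_{j-1}$. If $w_j\le s_j$, then $L_j\le X_j-w_j$. If $w_j\ge s_j$, then $L_j\le X_j+w_j-2s_j\le 2(X_j-s_j)$.

*Proof.* The server can move to $a_j$ and follow $\mathrm{Opt}[t_j]$ from time $s_j$ on, omitting all requests outside $\sigma_j$. This gives the first inequality. The others follow from (1) and (2). ∎

**Lemma 2.2.** Let $p_j=o$, and let $q,q'$ be positions of stops of $S_j$. Then each of
$$d(z_j,q)+d(q,q')+d(q',z_j),\qquad 2d(z_j,q),\qquad 2|q|$$
is at most $L_j+|z_j|$.

*Proof.* The schedule $S_j$, followed by a return to $o$, is a closed walk of length $L_j+|z_j|$ through $o$, $q$, $q'$ and $z_j$. ∎

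## 3 Upper Bound for Schedule-Based Algorithms

We use the identities $\varphi^2=1+\varphi=2+1/\varphi$ throughout.

> **Algorithm Lastminute.** While idle, stay at the current position $p$. Start a schedule at the first time $t$ with $R_t\ne\emptyset$ and
> $$t+L(p,R_t)\ge\varphi^2\,\mathrm{Opt}(t).$$

We begin by showing that the server cannot be lured: a schedule that ends far from the origin starts late.

**Lemma 3.1.** Every schedule of Lastminute satisfies $t_j\ge\varphi|z_j|$ and $L_j\le\frac43X_j$.

*Proof.* We use induction on $j$, noting that $t_0\ge\varphi|z_0|$. Let $\delta:=\max\{0,L_j-X_j\}$. It suffices to show
$$3\delta\le X_j\qquad\text{and}\qquad|z_j|\le X_j-\delta, \tag{3}$$
since the waiting rule then gives
$$t_j\ge\varphi^2X_j-L_j\ge\varphi X_j-\delta\ge\varphi(X_j-\delta)\ge\varphi|z_j|.$$

For $\delta=0$, (3) is clear. Let $\delta>0$. Lemma 2.1(a) gives $\delta\le|p_j|$, so $j\ge2$. Lemma 2.1(b) then shows that $w_j>s_j$ and $w_j\ge2s_j+\delta$. By induction, $s_j>t_{j-1}\ge|p_j|$. Hence
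$$X_j\ge w_j\ge2|p_j|+\delta\ge|p_j|+2\delta\ge3\delta. \tag{4}$$

Let $w'\le X_j$ be a time at which $\mathrm{Opt}[t_j]$ visits $z_j$, and recall that it visits $p_j$ at time $w_j$. If $w'\ge w_j$, then (4) yields
$$|z_j|\le|p_j|+X_j-w_j\le X_j-2\delta.$$
If $w'<w_j$, we add the inequalities $|z_j|\le w'$ and $|z_j|\le|p_j|+w_j-w'$. By (4), this gives $2|z_j|\le w_j+|p_j|\le2w_j-2\delta$. In both cases (3) follows. ∎

**Theorem 3.2.** Lastminute is $(1+\varphi)$-competitive in every metric space and for every capacity.

*Proof.* We show $f_j\le\varphi^2X_j$ by induction on $j$. Let $t^*\le t_j$ be the maximum of $f_{j-1}$ and the last release time in $\sigma_j$.

*Case 1: $t_j>t^*$.* Neither $R_t$ nor $\mathrm{Opt}(t)$ changes on $[t^*,t_j]$. The starting condition is therefore met with equality, and $f_j=\varphi^2X_j$.

*Case 2: $t_j$ is a release time.* Then $t_j\le X_j$, and Lemma 3.1 gives $f_j\le\frac73X_j\le\varphi^2X_j$.

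*Case 3: $t_j=f_{j-1}$.* Here $j\ge2$. By induction and Lemma 2.1(a),
$$t_{j-1}+L_{j-1}=\varphi^2X_{j-1}\ge\varphi^2\bigl(L_{j-1}-|p_{j-1}|\bigr),$$
where equality holds because the waiting rule ensures $f_{j-1}\ge\varphi^2X_{j-1}$. We rearrange and apply Lemma 3.1 to $p_{j-1}=z_{j-2}$:
$$L_{j-1}\le\frac{t_{j-1}}{\varphi}+\varphi|p_{j-1}|\le\frac{t_{j-1}}{\varphi}+t_{j-2}. \tag{5}$$
Both $s_j$ and $w_j$ lie in $[t_{j-2},X_j]$, so (2) gives $d(p_j,a_j)\le X_j-t_{j-2}$. With Lemma 2.1(a) and $s_j>t_{j-1}$, we get
$$L_j\le2X_j-t_{j-2}-t_{j-1}. \tag{6}$$
Finally, (5), (6) and $t_{j-1}<X_j$ imply
$$f_j=t_{j-1}+L_{j-1}+L_j\le2X_j+\frac{t_{j-1}}{\varphi}\le\varphi^2X_j.\qquad∎$$

## 4 Lower Bound for Schedule-Based Algorithms

Fix any capacity and any schedule-based algorithm Alg on the line that eventually serves all requests. Let $0<\varepsilon<1/10$ and $y:=\varphi+2+\varepsilon$. The following lemma describes a situation in which Alg loses unless it departs early.

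**Lemma 4.1.** Let $x,\ell,X>0$ satisfy $\ell\le\varphi x$ and $X-2\ell=\varphi+2$, and set $B:=X+x-\ell$. Suppose that an instance $\sigma$ has the following properties.

1. An offline server can serve $\sigma$ and be in position $y$ at time $X+5\varepsilon$.
2. The last schedule of Alg has length at least $X+x$ and ends in position $-\ell$.
3. This schedule starts at a time $t\ge\varphi X-B$.

Then the competitive ratio of Alg is at least $\varphi^2X/(X+5\varepsilon)$.

*Proof.* If $t\ge\varphi B$, the cost of Alg on $\sigma$ is at least
$$\varphi B+X+x=\varphi^2X+\varphi(\varphi x-\ell)\ge\varphi^2X,$$
and we are done.

Otherwise, let $\tau:=\max\{t,X\}$. At time $\tau+5\varepsilon$, release one more request with starting point and destination $y+\tau-X=\tau-2\ell+\varepsilon$. By property 1, the optimum of the new instance is $\tau+5\varepsilon$. The request appears after time $t$, so Alg first completes its schedule and then travels from $-\ell$ to the new request. Its cost is at least
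$$t+(X+x)+(\tau-\ell)=t+B+\tau.$$
Property 3 gives $t+B\ge\varphi X$, and $t<\varphi B$ gives $t+B\ge t+t/\varphi=\varphi t$. The cost is therefore at least $\varphi^2\tau$. The claim follows since $\tau\ge X$. ∎

We now create this situation in two ways. An algorithm that departs early enough to avoid the first is still busy when it would have to depart to avoid the second.

**Proposition 4.2.** The competitive ratio of Alg is at least $1+\varphi$.

*Proof.* Release $(1,1;1)$. If Alg does not start before time $\varphi$, it pays at least $1+\varphi$ against an optimum of $1$. We may thus assume that it starts earlier. Its first schedule ends in position $1$. Next, release
$$(-\varphi,-\varphi;\varphi)\qquad\text{and}\qquad(y,y;\varphi).$$
From position $1$, the two ways of visiting these points have lengths
$$1\to-\varphi\to y:\ \ 3\varphi+3+\varepsilon,\qquad\qquad 1\to y\to-\varphi:\ \ 3\varphi+3+2\varepsilon. \tag{7}$$
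Let $t'\ge\varphi$ be the time at which Alg starts its second schedule if nothing else is released.

*Case 1: $t'\ge3\varphi$.* Release $(y,y-2\varepsilon;3\varphi)$. The second schedule now starts at some time $t\ge3\varphi$ and serves three requests. The second route in (7) serves the new request on its way. A schedule that reaches $-\varphi$ before $y$ has length at least $3\varphi+3+3\varepsilon$. Hence every shortest schedule has length $3\varphi+3+2\varepsilon$ and ends in $-\varphi$.

An offline server reaches $-\varphi$ at time $\varphi$, passes $1$, and reaches $y$ at time $3\varphi+2+\varepsilon$. It serves the last request and is back in $y$ at time $3\varphi+2+5\varepsilon$. Lemma 4.1 applies with
$$x=1,\qquad\ell=\varphi,\qquad X=3\varphi+2,$$
because $\varphi X-B=(5\varphi+3)-(2\varphi+3)=3\varphi\le t$.

*Case 2: $t'<3\varphi$.* By (7), the second schedule ends in position $y$, no earlier than time $4\varphi+3$. Let $u:=1-\varphi+\varepsilon$, and release
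$$(-3\varphi,-3\varphi;3\varphi),\qquad(u,1;3\varphi),\qquad(1,y;3\varphi).$$
The third schedule serves these requests, starting from $y$ at some time $t\ge4\varphi+3$. It ends in one of their destinations.

- If it ends in $y$, its length is at least $2(y+3\varphi)=8\varphi+4+2\varepsilon$.
- If it ends in $1$, it traverses $[1,y]$ at least three times and $[-3\varphi,1]$ at least twice. Its length is at least $9\varphi+5$.
- If it ends in $-3\varphi$, it traverses each of $[u,1]$ and $[1,y]$ at least three times and $[-3\varphi,u]$ at least once. Its length is at least $8\varphi+4+\varepsilon$, and the route $y\to u\to y\to-3\varphi$ attains this.

Hence every shortest schedule has length $8\varphi+4+\varepsilon$ and ends in $-3\varphi$.

An offline server reaches $-3\varphi$ at time $3\varphi$ and then moves straight to $y$, where it arrives at time $7\varphi+2+\varepsilon$. It serves all six requests on the way. Capacity $1$ suffices, since the two rides do not overlap and no other request lies in their interior. Lemma 4.1 applies with
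$$x=\varphi+2,\qquad\ell=3\varphi,\qquad X=7\varphi+2,$$
because $\varphi X-B=(9\varphi+7)-(5\varphi+4)=4\varphi+3\le t$.

In both cases the ratio is at least $\varphi^2/(1+\varepsilon)$. Since $\varepsilon$ can be arbitrarily small, the claim follows. ∎

Theorem 3.2 and Proposition 4.2 together give our first main result.

**Theorem 4.3.** For every capacity, the best competitive ratio of a schedule-based algorithm for open, non-preemptive online Dial-a-Ride is exactly $1+\varphi$, both on the line and over the class of all metric spaces.

## 5 Upper Bound for Randomized Algorithms on Trees

The algorithms of this and the next section maintain a *departure time* $A(t)\ge\mathrm{Opt}(t)$ that changes only at release times. They start a schedule as soon as the server is idle, $R_t\ne\emptyset$ and $t\ge A(t)$. With $A_j:=A(t_j)$, we have
$$X_j\le A_j\le t_j=\max\{f_{j-1},A_j\}. \tag{8}$$
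Indeed, every request released by time $t_j$ is released by time $X_j\le A_j$. The starting condition therefore already holds at time $\max\{f_{j-1},A_j\}$.

In this section, $M$ is a tree and $\beta:=5/3$.

> **Algorithm Homeward.** Draw $U$ uniformly from $[0,1)$ and set $\theta:=\beta^U$. At every release time $r$ except the first, let $X$ be the value of the optimum just before $r$, and update
> $$\theta\ \leftarrow\ \beta^k\,\theta\,\min\{1,X/r\},$$
> where $k\ge0$ is the integer that puts the result into $[1,\beta)$. Use the departure time $A(t):=\theta(t)\,\mathrm{Opt}(t)$, where $\theta(t)$ includes any update at time $t$. While idle, walk towards $o$ at unit speed, and stay there upon arrival.

**Lemma 5.1.**

(a) The function $A$ is nondecreasing.

(b) For every $j\ge1$ and every release time $r>t_j$, we have
$$A_j+\tfrac23X_j+\mathrm{Opt}(r)\le A(r)+r.$$

(c) For every fixed instance, the final value of $\theta$ has expectation $(\beta-1)/\ln\beta$.

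*Proof.* (a) At an update we have $\mathrm{Opt}(r)\ge\max\{X,r\}$, and hence $\min\{1,X/r\}\cdot\mathrm{Opt}(r)\ge X$.

(b) Consecutive release times $r'<r''$ satisfy
$$\theta(r'')\,r''=\beta^k\,\theta(r')\min\{r'',\mathrm{Opt}(r')\}\ge\theta(r')\,r'. \tag{9}$$
Now let $r''$ be the first release time after $t_j$. Then $r''>A_j\ge X_j$, so the equality in (9) reads $\theta(r'')\,r''=\beta^kA_j$. Since $\theta(r'')\ge1$, we have $k\ge1$. By (9), every release time $r>t_j$ therefore satisfies
$$\theta(r)\,r\ge\beta A_j\ge A_j+\tfrac23X_j.$$
The claim follows from
$$A(r)=\theta(r)\,r+\theta(r)\bigl(\mathrm{Opt}(r)-r\bigr)\ge\theta(r)\,r+\mathrm{Opt}(r)-r.$$

(c) Each update shifts $\log_\beta\theta$, modulo $1$, by an amount that depends only on the instance. Thus $\log_\beta\theta$ remains uniform on $[0,1)$, and the expectation of $\theta$ is $\int_0^1\beta^v\,dv$. ∎

We aim to show that $f_j\le A_j+X_j$ for every outcome of $U$. The next lemma bounds how soon the server could reach any request that it has ignored.

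**Lemma 5.2.** Let $j\ge1$, and suppose that $f_i\le A_i+X_i$ for $1\le i\le j$. Then every request $(a,b;r)$ with $r>t_j$ satisfies
$$f_j+d(z_j,a)\le A_j+\tfrac23X_j+\mathrm{Opt}(r).$$

*Proof.* Note that $\mathrm{Opt}[r]$ visits $a$ at a time in $[r,\mathrm{Opt}(r)]$, and that $r>X_j$ by (8).

*Case 1: $\max\{|z_j|,t_{j-1}\}\ge X_j/3$.* Then $\mathrm{Opt}[r]$ makes the delivery that ends $S_j$ no earlier than time $X_j/3$. Hence $d(z_j,a)\le\mathrm{Opt}(r)-X_j/3$. Adding $f_j\le A_j+X_j$ gives the claim.

*Case 2: $\max\{|z_j|,t_{j-1}\}<X_j/3$.* The schedule $S_j$ starts in $o$ at time $A_j$. This is clear for $j=1$. For $j\ge2$, it follows from (8), because
$$f_{j-1}+|z_{j-1}|\le A_{j-1}+2X_{j-1}\le3t_{j-1}<X_j\le A_j.$$
In particular, $L_j=L(o,\sigma_j)\le X_j$.

Let $q$ be the position of the last stop of $\sigma_j$ in $\mathrm{Opt}[r]$. This stop is made no earlier than time $L(o,\sigma_j)=L_j$, and so is the pickup at $a$. Therefore $d(q,a)\le\mathrm{Opt}(r)-L_j$. By Lemma 2.2, $d(z_j,q)\le\frac12(L_j+|z_j|)\le\frac23X_j$. Adding both bounds to $f_j=A_j+L_j$ gives the claim. ∎

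**Proposition 5.3.** On a tree, every schedule of Homeward satisfies $f_j\le A_j+X_j$.

*Proof.* The first schedule starts in $o$ at time $A_1$, so the claim holds by Lemma 2.1(a). Assume that it holds up to index $j$, and write $a=a_{j+1}$, $r=r_{j+1}$ and $s=s_{j+1}$. Lemma 5.2 and Lemma 5.1(a),(b) give
$$f_j+d(z_j,a)\le A(r)+r\le A_{j+1}+s. \tag{10}$$

If $t_{j+1}=f_j$, then $p_{j+1}=z_j$. Lemma 2.1(a) and (10) yield
$$f_{j+1}\le f_j+d(z_j,a)+X_{j+1}-s\le A_{j+1}+X_{j+1}.$$

Otherwise $t_{j+1}=A_{j+1}$, and the server is idle for $h:=A_{j+1}-f_j$ time units. Let $m$ be the point where the paths from $z_j$ to $o$ and from $z_j$ to $a$ separate. Until the server reaches $m$, its distance to $a$ decreases at unit speed. From then on it lies on the path from $o$ to $a$, so its distance to $a$ is at most $|a|$. With (10) and (1), we obtain
$$d(p_{j+1},a)\le\max\{d(z_j,a)-h,\ |a|\}\le s.$$
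Lemma 2.1(a) now gives $L_{j+1}\le X_{j+1}$, as required. ∎

**Theorem 5.4.** On the line, and on every tree with more than one point, the competitive ratio of Homeward against an oblivious adversary is exactly
$$1+\frac{2}{3\ln(5/3)}\approx2.3051$$
for every capacity.

*Proof.* By Proposition 5.3, the cost is at most $(1+\theta)\,\mathrm{Opt}(\sigma)$, where $\theta$ has its final value. Equality holds for a single request $(a,a;|a|)$ with $a\ne o$. Now apply Lemma 5.1(c). ∎

The same argument recovers the ratio of Lazy without randomization and without interruptions.

**Corollary 5.5.** Let $\alpha:=(3+\sqrt{33})/6$. On trees, the deterministic variant of Homeward with $A(t):=\alpha\,\mathrm{Opt}(t)$ is $(1+\alpha)$-competitive, where $1+\alpha\approx2.457$.

*Proof.* Apart from (8), Proposition 5.3 uses only properties (a) and (b) of $A$ from Lemma 5.1. Property (a) is clear. Since $\alpha^2=\alpha+\frac23$, a release time $r>t_j$ satisfies $\alpha r\ge\alpha^2X_j=A_j+\frac23X_j$. Together with $A(r)\ge\alpha r+\mathrm{Opt}(r)-r$, this gives (b). ∎

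## 6 Upper Bound for Randomized Algorithms in General Metric Spaces

The last step of Proposition 5.3 needs a tree. In general spaces, we avoid this step by never starting a schedule partway to the origin. In this section, $\beta:=\sqrt3$.

> **Algorithm Timetable.** Draw $U$ uniformly from $[0,1)$. Let $A(t)$ be the smallest number of the form $\beta^{k+U}$, $k\in\mathbb Z$, that is at least $\mathrm{Opt}(t)$. While idle after $S_j$, stay in $z_j$ until time $\beta A_j$. If idle at later times, walk to $o$ along a shortest path and stay there. Before $S_1$, stay in $o$.

For $j\ge2$, (1) and (8) give $A_j\ge X_j>t_{j-1}\ge A_{j-1}$. Hence either $A_j=\beta A_{j-1}$ or $A_j\ge3A_{j-1}$. In the first case we call $S_j$ *chained*. In the second case, and for $j=1$, we call it *fresh*.

**Proposition 6.1.** Every fresh schedule $S_j$ starts in $o$ at time $A_j$. Moreover, every schedule satisfies

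(a) $L_j\le X_j$,

(b) $f_j\le X_j+\max\bigl\{A_j,\ \frac13(4A_j/\beta+X_j)\bigr\}$,

(c) $f_j+|z_j|\le3A_j$.

*Proof.* We use induction on $j$. Since $|z_j|\le X_j\le A_j$, both (b) and (c) hold whenever $f_j\le X_j+A_j$.

Suppose first that $S_j$ is fresh. For $j\ge2$, (c) and $\beta+1<3$ give
$$\max\{f_{j-1},\beta A_{j-1}\}+|z_{j-1}|\le3A_{j-1}\le A_j.$$
By (8), $S_j$ thus starts in $o$ at time $A_j$, and the same is true for $j=1$. Lemma 2.1(a) gives (a) and $f_j\le X_j+A_j$.

Now let $S_j$ be chained. We abbreviate
$$T=A_{j-1},\quad X=X_j,\quad z=z_{j-1},\quad a=a_j,\quad s=s_j,\quad w=w_j.$$
Then $T\le t_{j-1}<s\le X\le\beta T$. Since $t_j=\max\{f_{j-1},\beta T\}$, the server has not moved, so $p_j=z$. As $X<2s$, both bounds of Lemma 2.1(b) are at most $X$. This proves (a).

For (b) and (c) we may assume
$$f_j>X+\beta T. \tag{11}$$
By (a), this forces $t_j=f_{j-1}$. We draw four conclusions from (11).

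*Step 1: $w<s$.* By (a) for $j-1$, we have $f_{j-1}\le t_{j-1}+X_{j-1}\le2t_{j-1}<2s$. If $w\ge s$, Lemma 2.1(b) gives $f_j\le2X$, contradicting (11). Hence $w<s$, and Lemma 2.1(b) yields
$$f_j\le X+f_{j-1}-w. \tag{12}$$

*Step 2: $S_{j-1}$ is fresh.* Otherwise, (2) gives $w\ge t_{j-2}\ge A_{j-2}=T/\beta$. Since $X_{j-1}\le T\le2T/\beta$, (b) for $j-1$ gives $f_{j-1}\le T+2T/\beta$. Then $f_{j-1}-w\le(1+1/\beta)T<\beta T$, so (12) contradicts (11). Hence $S_{j-1}$ starts in $o$ at time $T$, and
$$f_{j-1}=T+L,\qquad\text{where } L:=L(o,\sigma_{j-1})\le T.$$
By Lemma 2.1(a),
$$f_j\le T+L+d(z,a)+X-s. \tag{13}$$

*Step 3: $|z|<T/3$.* Otherwise $w\ge T/3$ by (2), and (12) gives $f_j\le X+\frac53T$, contradicting (11). By Lemma 2.2, every position $q$ of a stop of $\sigma_{j-1}$ therefore satisfies
$$d(z,q)\le\tfrac23T\qquad\text{and}\qquad|q|\le\tfrac23T. \tag{14}$$

*Step 4: $\mathrm{Opt}[t_j]$ makes a stop of $\sigma_{j-1}$ after the pickup at $a$.* Otherwise it makes its last stop of $\sigma_{j-1}$, in some position $q$, at a time in $[L,s]$. Then (14) gives $d(z,a)\le\frac23T+s-L$. By (13) we get $f_j\le X+\frac53T$, again contradicting (11).

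By Steps 1 and 4, $\mathrm{Opt}[t_j]$ makes stops of $\sigma_{j-1}$ both before and after the pickup at $a$. Let $q^-$ be the position of the last one before, and $q^+$ that of the first one after. Visiting the stops of $\sigma_{j-1}$ from $o$ in the order of $\mathrm{Opt}[t_j]$ is a feasible schedule, so it has length at least $L$. With $a$ inserted between $q^-$ and $q^+$, its length is still at most $X$. Thus
$$d(q^-,a)+d(a,q^+)\le d(q^-,q^+)+X-L.$$
With Lemma 2.2, this gives
$$2d(z,a)\le d(z,q^-)+d(q^-,a)+d(a,q^+)+d(q^+,z)\le(L+|z|)+(X-L)=X+|z|.$$
On the other hand, (2) gives $d(z,a)\le s-w\le s-|z|$. Adding the two bounds yields $3d(z,a)\le X+s$. We insert this into (13) and use $L\le T<s$:
$$f_j\le X+2T+\frac{X-2s}{3}\le X+\frac{4T+X}{3}.$$
Since $T=A_j/\beta$, this is (b).

Finally, $\mathrm{Opt}[t_j]$ visits both $q^+$ and $z_j$ during $[s,X]$. By (14),
$$|z_j|\le|q^+|+X-s\le X-\tfrac13T.$$
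From (12) we have $f_j\le X+2T$. Hence $f_j+|z_j|\le2X+\frac53T\le3\beta T$, which is (c). ∎

It remains to average over the timetable.

**Theorem 6.2.** In every metric space and for every capacity, Timetable is $\rho$-competitive against an oblivious adversary, where, with $\beta=\sqrt3$,
$$\rho=1+\frac1{\ln\beta}\left(\beta-\frac13-\frac4{3\beta}+\frac13\ln\frac{\beta}{3\beta-4}\right)\approx2.3696.$$

*Proof.* Fix an instance $\sigma$, and let $\xi:=\beta\,\mathrm{Opt}(\sigma)/A_N\in(1,\beta]$. The value $A_N$ is the smallest number $\beta^{k+U}$ that is at least $\mathrm{Opt}(\sigma)$. Hence $\log_\beta\xi$ is uniformly distributed, and $\xi$ has density $1/(\xi\ln\beta)$. By Proposition 6.1(b),
$$\frac{f_N}{\mathrm{Opt}(\sigma)}\le1+\frac1\xi\max\left\{\beta,\ \frac{4+\xi}{3}\right\}.$$
The two terms of the maximum agree at $\xi_0:=3\beta-4\in(1,\beta)$. Therefore
$$\frac{\mathbb E[f_N]}{\mathrm{Opt}(\sigma)}\le1+\frac1{\ln\beta}\left(\int_1^{\xi_0}\frac{\beta}{\xi^2}\,d\xi+\int_{\xi_0}^{\beta}\frac{4+\xi}{3\xi^2}\,d\xi\right)=\rho.\qquad∎$$
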